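\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb,float,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\ci{\perp}
\def\nci{\not\perp}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\R{\mathbb{R}}

\begin{document}

\title[]{Error Nodes of AMP Chain Graphs Characterize the Gaussian Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A regular Gaussian distribution has error nodes with respect to every AMP chain graph (CG) that represents it: Each variable has a residual given its parents, and the residuals follow the undirected part of the CG. We ask which other distributions have this property when the residuals may be arbitrary continuous invertible functions. We will show that, under a graphical condition, there are essentially none. Specifically, consider a smooth distribution that is faithful to some AMP CG or has an analytic density, and whose concentration graph is connected and has no node adjacent to all the others. Then, the property holds if and only if the copula of the distribution is Gaussian. It suffices to check one CG per variable. We will also show that the graphical condition is sharp, and we will identify in any concentration graph the edges that are forced to be Gaussian. In the language of vine copulas, the result says that the simplifying assumption for all vines, together with a little conditional independence, implies normality. No parametric, elliptical or Archimedean form is assumed.
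\end{abstract}

\maketitle

\section{Introduction}

A chain graph (CG) combines directed edges, which order groups of random variables, with undirected edges, which describe the dependence within each group. The AMP interpretation of CGs \citep{Anderssonetal.2001,Levitzetal.2001} owes much of its appeal to structural equations. If a regular Gaussian distribution is Markovian with respect to (wrt) an AMP CG, then each variable is a linear function of its parents plus an error, and the errors are Markovian wrt the undirected edges \citep[Section 5]{Anderssonetal.2001}. \citet{Penna2013} turned these errors into nodes and called the resulting graph an EAMP CG. He used it to show that every AMP CG is Markov equivalent to a directed and acyclic graph (DAG) with deterministic, hidden and selection nodes. See also \citet{Penna2014}.

An EAMP CG does not refer to linearity or normality. It only needs that a variable and its error determine each other given the parents. This suggests a question that, to our knowledge, has not been studied: Which distributions have errors wrt every AMP CG that represents them, if nonlinear equations are allowed? For DAGs, every smooth distribution does, because conditional distribution functions serve as errors \citep{Rosenblatt1952}. We will show that the answer for AMP CGs is nearly the opposite. Call a node universal if it is adjacent to all the other nodes. If the concentration graph is connected and has no universal node then, under regularity conditions, the distribution must become Gaussian after transforming each variable separately. So, the linear Gaussian system that motivates EAMP CGs can be recovered from the mere existence of the errors. This covers every tree other than a star, every cycle of length at least four, and every rectangular grid. We will also show that the conclusion fails for every connected graph with at least two nodes and a universal node. More precisely, an edge is forced to be Gaussian if and only if it survives the repeated removal of universal nodes from the components of the graph.

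The closest earlier work concerns vine copulas. We will see that errors exist exactly when certain conditional copulas do not vary with the conditioning values. This is known as the simplifying assumption \citep{Haffetal.2010}. \citet{Stoberetal.2013} showed that, under mild conditions, it singles out the Clayton family among the Archimedean copulas, and the Student $t$ and Gaussian families among the scale mixtures of normals. These remain the characterizations listed in the survey by \citet{Nagler2025}, who also remarks that a distribution that is simplified along one vine is simplified along another only in special cases. \citet{Mrozetal.2021} showed that simplified copulas are nowhere dense in several topologies. Our results differ from these in that they determine the special cases for all the concentration graphs above, without starting from a family of copulas. The price is that we say nothing about complete concentration graphs, which is where the Student $t$ and Clayton families lie.

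There is also a connection with causal discovery. \citet{Hoyeretal.2009} and \citet{ZhangandHyvarinen2009} studied the pairs of variables that follow an additive or post-nonlinear noise model in both directions. Equation (\ref{eq:both}) below is of this kind. We borrow from them the idea of taking mixed derivatives of the log density, and the two solutions that we find appear in Table 1 of the latter paper. However, additive noise is an assumption in those works, whereas here it is derived from a conditional independence.

Section \ref{sec:preliminaries} fixes the terminology. In Section \ref{sec:errors}, we define errors beyond the Gaussian case and relate them to copulas. Section \ref{sec:gaussian} proves the characterization, and Section \ref{sec:sharp} proves that it is sharp. Section \ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:preliminaries}

This section collects the graphical and probabilistic notions that we need. Graphs are simple and have a finite node set $V$. Each node is also a random variable that ranges over an open interval of $\R$. Lower case letters denote values, and we write $A$ for the singleton $\{A\}$.

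A CG $G$ has directed and undirected edges, and its connectivity components, i.e. the components of its undirected part, can be ordered as $K_1, \ldots, K_m$ so that every directed edge goes from an earlier to a later one. We fix such an order and let $P_i = K_1 \cup \ldots \cup K_{i-1}$. The parents of $A$ are denoted by $pa_G(A)$. An inner node $B$ of a path is a triplex node if it occurs as $\ra B \la$, $\ra B -$ or $- B \la$. The path is $Z$-open if (i) each triplex node is in $Z$ or has a directed path to $Z$, and (ii) each other inner node is outside $Z$, or else occurs as $- B -$ and has a parent outside $Z$. A distribution $p$ is Markovian wrt the AMP CG $G$ if the independence $X \ci Y | Z$ holds whenever no $Z$-open path joins $X$ and $Y$. It is faithful to $G$ if it has no further independencies. If $p$ is Markovian wrt $G$, then \citep{Anderssonetal.2001}

\begin{itemize}
\item[(M1)] $A \ci P_i \setminus pa_G(A) | pa_G(A)$ for all $A \in K_i$, and

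\item[(M2)] the distribution of $K_i$ given $P_i$ is Markovian wrt the subgraph induced by $K_i$.
\end{itemize}

Let $F_{A|Z}$ denote the conditional distribution function of $A$ given $Z$. We call $p$ \emph{smooth} if, for all $A$ and $Z \subseteq V \setminus A$, the function $F_{A|Z}(a|z)$ is $C^\infty$ in $(a,z)$ and is a diffeomorphism onto $(0,1)$ for every fixed $z$. Then, all the marginal and conditional densities are positive and $C^\infty$, so identities between them that hold almost everywhere hold everywhere. A \emph{reparametrization} applies a $C^\infty$ diffeomorphism to each variable separately. We also regard $F_{A|Z}$ as a random variable, and we call $N_{A|Z} = \Phi^{-1}(F_{A|Z})$ a normal score, where $\Phi$ is the standard normal distribution function. We write $N_A$ if $Z$ is empty.

The \emph{copula} of $Y$ given $Z=z$ is the conditional distribution of $(F_{A|Z})_{A \in Y}$. For smooth $p$, its density is jointly continuous in its argument and $z$. The copula is \emph{Gaussian} if the corresponding normal scores are jointly Gaussian. It is \emph{invariant} if it does not vary with $z$ or, equivalently, if $(F_{A|Z})_{A \in Y}$ is independent of $Z$. We call $p$ \emph{simplified} if the copula of $Y$ given $Z$ is invariant for all disjoint $Y$ and $Z$. Being smooth and being simplified are preserved by marginalization, conditioning and reparametrization. Following \citet{Liuetal.2009}, we call a smooth $p$ \emph{nonparanormal} if the copula of $V$ is Gaussian, i.e. if some reparametrization of $p$ is a regular Gaussian distribution. Such a distribution is simplified, and all its conditional copulas are Gaussian.

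The \emph{concentration graph} $U$ of a smooth $p$ has the edge $A - B$ iff $A \nci B | V \setminus \{A,B\}$. Since its density is positive, $p$ is Markovian wrt $U$ \citep[Theorem 3.7]{Lauritzen1996}. Finally, we call $p$ \emph{transitive} if $A \nci C | V \setminus \{A,B,C\}$ for every induced path $A - B - C$ of $U$. A regular Gaussian distribution with precision matrix $\Omega$ is transitive, because marginalizing out $B$ turns the entry $\Omega_{AC}=0$ into $-\Omega_{AB}\Omega_{BC}/\Omega_{BB} \neq 0$. Every AMP CG has a faithful regular Gaussian distribution \citep[Theorem 6.1]{Levitzetal.2001}. Therefore, any distribution that is faithful to some AMP CG is transitive.

\section{AMP CGs with Nonlinear Error Nodes}\label{sec:errors}

Let $p$ be smooth and Markovian wrt an AMP CG $G$. We say that $p$ \emph{has errors} wrt $G$ if there are continuous real functions
\[
\epsilon^A = g_A(A, pa_G(A)), \qquad A \in V,
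\]
such that

\begin{itemize}
\item $g_A$ is injective in $A$ for every value of $pa_G(A)$, and

\item the variables $\epsilon^A$ are Markovian wrt the undirected graph that has the edge $\epsilon^A - \epsilon^B$ iff $A - B$ is in $G$.
\end{itemize}

These are the two features of an EAMP CG. The first gives its deterministic relationships, and the second gives its edges between error nodes. The distribution of the errors is otherwise free.

\begin{theorem}\label{the:copula}
The distribution $p$ has errors wrt $G$ iff the copula of $K_i$ given $P_i$ is invariant for all $i$.
\end{theorem}

\begin{proof}
Assume that errors exist. Each $g_A$ is strictly monotone in $A$. The direction is the same for all the values of the parents, because these form a connected set. So, we may take $g_A$ increasing. The errors of the nodes in $P_i$ are a continuous injective function of $P_i$ and, thus, they generate the same $\sigma$-algebra as $P_i$. Therefore, the errors of the nodes in $K_i$ are independent of $P_i$. Given $P_i$, they are increasing transformations of the individual variables in $K_i$. Then, the copula of $K_i$ given $P_i$ equals their copula for almost every value of $P_i$, and for every value by continuity.

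Conversely, let $\epsilon^A = F_{A|pa_G(A)}$. By (M1), $\epsilon^A = F_{A|P_i}$ for $A \in K_i$. By invariance, $(\epsilon^A)_{A \in K_i}$ is independent of $P_i$, so these $m$ vectors are mutually independent. Each is Markovian wrt its component by (M2).
\end{proof}

The next corollary shows that errors come for free only if the directed and undirected edges do not meet as in $C \ra A - B$.

\begin{corollary}\label{cor:free}
Every smooth distribution that is Markovian wrt $G$ has errors wrt $G$ iff $G$ has no subgraph $C \ra A - B$.
\end{corollary}

\begin{proof}
Without such a subgraph, each $K_i$ is a singleton or has no parents. In the latter case, $K_i \ci P_i$. So, Theorem \ref{the:copula} applies. With such a subgraph, consider the density proportional to $1+abc$ on $(-1,1)^V$. A statement $X \ci Y | Z$ fails only if $\{A,B,C\}$ is contained in $X \cup Y \cup Z$ and meets both $X$ and $Y$. Then, $C \ra A - B$ or one of its edges is a $Z$-open path between $X$ and $Y$. So, the density is Markovian wrt $G$. However, the copula of $\{A,B\} \subseteq K_i$ given $P_i$ varies with $c$.
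\end{proof}

We now show that $|V|$ CGs decide whether errors always exist. For $A \in V$, let $G_A$ be the CG obtained from $U$ by deleting the edges at $A$ and adding $A \ra B$ for all $B \neq A$. If $Z$ separates two nonempty sets in $G_A$, then $A \in Z$ and $Z$ separates them in $U$. So, $p$ is Markovian wrt $G_A$.

We will use the following observation. Assume that the copula of $V \setminus A$ given $A$ is invariant, and let $A \in Z$. Conditioning on $Z$ amounts to conditioning on $A$ and on some entries of the vector $(F_{B|A})_{B \neq A}$, and this vector is independent of $A$. Therefore,

\begin{itemize}
\item[(O1)] for $C \notin Z$, $F_{C|Z}$ is a function of $F_{C|A}$ and $(F_{B|A})_{B \in Z \setminus A}$ alone, and

\item[(O2)] the copula of $V \setminus Z$ given $Z$ is a function of $(F_{B|A})_{B \in Z \setminus A}$ alone.
\end{itemize}

\begin{theorem}\label{the:few}
The following are equivalent for a smooth distribution $p$.
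\begin{itemize}
\item[(i)] $p$ has errors wrt every AMP CG wrt which it is Markovian.
\item[(ii)] $p$ has errors wrt $G_A$ for all $A \in V$.
\item[(iii)] The copula of $V \setminus A$ given $A$ is invariant for all $A \in V$.
\item[(iv)] $p$ is simplified.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{the:copula} shows that (iv) implies (i), which implies (ii). The errors wrt $G_A$ of the nodes $B \neq A$ are monotone in $B$ given $A$, and they are jointly independent of $A$. So, (ii) implies (iii) as in the proof of Theorem \ref{the:copula}. Assume (iii), and let every variable range over $\R$.

First, we show that the copula of $V \setminus \{A,B\}$ given $\{A,B\}$ is invariant. Evaluate its density at a fixed point. By (O2), the result can be written as $f(F_{B|A})$ with $f$ continuous on $(0,1)$, and also as a function of $F_{A|B}$. The level set $L_v = \{F_{A|B} = v\}$ is the graph of a continuous function $a = \varphi(b)$ on $\R$. Therefore, $F_{B|A}(L_v)$ is an interval on which $f$ is constant. These intervals cover $(0,1)$. If none of them is a single point, then $f$ takes countably many values and, thus, it is constant.

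Assume to the contrary that $L_v$ is contained in $\{F_{B|A} = u\}$, which is the graph of a continuous function $b = \psi(a)$ on $\R$. Then, $\psi(\varphi(b)) = b$ for all $b$. So, $\varphi$ is strictly monotone and has no finite limit at $\pm\infty$. That is, $\varphi$ and $\psi$ are inverse homeomorphisms of $\R$. The event $\{B < \psi(A)\}$ has probability $u \in (0,1)$ given any value of $A$. It also has a fixed probability, $v$ or $1-v$, given any value of $B$. So, it is independent of $A$, and it is independent of $B$. Then, $\arctan B - \arctan \psi(A)$ has the same conditional mean on the event as on its complement. This is impossible, because it is negative on the former and nonnegative on the latter.

Second, we prove (iv) by induction on $|V|$. We have just shown that $p(V \setminus A | a)$ satisfies (iii), so it is simplified. By (iii), these distributions for different $a$ are increasing reparametrizations of each other, so they have the same conditional copulas. Then, the copula of $Y$ given $Z$ is invariant whenever $A \in Z$. Since $A$ is arbitrary, (iv) follows.
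\end{proof}

\section{From Error Nodes to Gaussian Copulas}\label{sec:gaussian}

Throughout this section, $p$ is smooth. If $p$ is simplified, then each edge $A - B$ of $U$ carries a single copula, namely that of $\{A,B\}$ given the other nodes. We call the edge Gaussian if this copula is Gaussian. By invariance, conditioning on any value of $V \setminus X$ leaves a simplified distribution whose concentration graph is the subgraph induced by $X$, with the same edge copulas. That distribution is transitive if $p$ is. This allows us to study small induced subgraphs in isolation. Two of them will be enough.

Given a smooth distribution of two variables, let
\[
m_{AB}(a,b) = - \frac{\partial_b F_{A|B}(a|b)}{\partial_a F_{A|B}(a|b)}.
\]
The level curves of $F_{A|B}$ are the conditional quantile curves of $A$. They solve $da/db = m_{AB}$, and each is defined over the whole range of $B$. Note that $m_{AB} \equiv 0$ iff $A \ci B$. We say that $B$ \emph{drives} $A$ if $B$ can be reparametrized so that it ranges over $\R$ and $m_{AB}$ does not depend on $b$. Reparametrizing $A$ multiplies $m_{AB}$ by a function of $a$, so driving is a property of the copula. For the ends of an edge of $U$, it always refers to the edge copula. Note that

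\begin{itemize}
\item[(D1)] under a Gaussian copula each variable drives the other, and

\item[(D2)] $A$ does not drive $B$ if $B - \sigma(A)$ is independent of $A$ for some nonconstant $\sigma$ that is bounded above or below.
\end{itemize}
To see (D2), note that $m_{BA} = \sigma'(a)$. So, if $A$ drove $B$, then $\sigma$ would be affine in a coordinate that ranges over $\R$.

Now, let $p$ be a simplified distribution over $\{A,B,C\}$ with $A \ci C | B$. By (O1), $F_{A|B} = F_{A|B,C}$ is a function of $F_{A|C}$ and $F_{B|C}$. So, it is annihilated by $\partial_c + m_{AC}\, \partial_a + m_{BC}\, \partial_b$, where the slopes refer to the bivariate marginals. That is,
\begin{equation}\label{eq:chain}
m_{AC}(a,c) = m_{AB}(a,b) \, m_{BC}(b,c) \quad \text{for all } a, b, c.
\end{equation}

A first consequence is that every simplified distribution with a real analytic density is transitive. To see it, take an induced path $A - B - C$ and condition on the other nodes. Then $B \nci C$, as otherwise $C \ci \{A,B\}$. So, for some $c$, $m_{BC}(b,c) \neq 0$ for all $b$ in an interval. If $A \ci C$, then (\ref{eq:chain}) implies that $p(a|b)$ does not vary with $b$ in this interval. Then, $\partial_a \partial_b \log p(a,b,c) = \partial_a \partial_b \log p(a|b)$ vanishes on an open set and, thus, everywhere. This contradicts that $A - B$ is an edge.

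\begin{theorem}\label{the:path}
Let $p$ be simplified and transitive, with concentration graph $A - B - C$. Then, $B$ drives $A$. If $A$ also drives $B$, then $p$ is nonparanormal.
\end{theorem}

\begin{proof}
First, we derive additive noise models from (\ref{eq:chain}). Since $A \nci C$, there is a point with $m_{AC}(a_0,c_0) \neq 0$. Then, $\beta(b) = m_{BC}(b,c_0)$ never vanishes. Setting $c=c_0$ and then $a=a_0$ in (\ref{eq:chain}) gives
\[
m_{AB} = \alpha(a) / \beta(b), \qquad m_{BC} = \beta(b) \gamma(c),
\]
with $\alpha$ and $\gamma$ smooth and not identically zero. Changing the three signs if needed, let $\beta > 0$. Let $\theta$ and $\Gamma$ be primitives of $1/\beta$ and $\gamma$. Then, $\theta(b) - \Gamma(c)$ is constant along each quantile curve of $B$ given $C$. So, the range of $\theta$ is closed under the translations by $\Gamma(c) - \Gamma(c')$ and, thus, it is $\R$. We replace $B$ with $\theta(B)$, so that $m_{AB} = \alpha(a)$. Since $F_{A|B,C} = F_{A|B}$, this is also the slope given any value of $C$. So, $B$ drives $A$.

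The same argument with $A$ and $C$ exchanged gives an increasing diffeomorphism $h$ of $\R$ and a smooth function $s$ such that $m_{CB}/h'(b)$ depends only on $c$, and $h(b) - s(a)$ is constant along each quantile curve of $B$ given $A$. Therefore, $p(b|a) = \chi(h(b) - s(a)) h'(b)$ for some positive smooth density $\chi$ on $\R$.

Let $J$ be any maximal interval on which $\alpha \neq 0$. The quantile curves of $A$ given $B$ solve $da/db = \alpha(a)$ for all $b \in \R$, and those that meet $J$ stay in $J$. So, a primitive $\tau$ of $1/\alpha$ maps $J$ onto $\R$, and $F_{A|B}$ is a function of $\tau - b$ on $J \times \R$. We use $\tau$ as the coordinate on $J$, also for $s$. The two factorizations of the density of $(A,B)$ give
\begin{equation}\label{eq:both}
\mu(b) \, \psi(\tau - b) = \nu(\tau) \, \chi(h(b) - s(\tau)) \, h'(b) \quad \text{for all } \tau, b \in \R.
\end{equation}
Here, $\mu$ is the density of $B$, and $\mu$, $\psi$, $\nu$ and $\chi$ are positive, smooth and integrable on $\R$. In particular, none of them is log-convex.

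Second, we show that $h$ is affine. Let $k = -(\log \psi)''$ and $l = -(\log \chi)''$. Applying $\partial_\tau \partial_b \log$ to (\ref{eq:both}) gives
\begin{equation}\label{eq:mixed}
k(\tau - b) = l(h(b) - s(\tau)) \, h'(b) \, s'(\tau).
\end{equation}
Since $k \not\equiv 0$, $s'$ never vanishes. Let $q(b) = 1/h'(b)$ and $r(\tau) = 1/s'(\tau)$. Let $I$ be a maximal interval on which $k \neq 0$, and let $\kappa = k'/k$ on $I$. In the next three displays, $\tau - b \in I$ is the argument of $\kappa$. By (\ref{eq:mixed}), $k(\tau - b) r(\tau) q(b)$ is a function of $h(b) - s(\tau)$, so it is annihilated by $r \partial_\tau + q \partial_b$. This means that
\begin{equation}\label{eq:first}
(r - q) \kappa + r' + q' = 0.
\end{equation}
Differentiating in $b$ gives
\begin{equation}\label{eq:second}
q'' = q' \kappa + (r - q) \kappa'.
\end{equation}
Differentiating (\ref{eq:second}) in $\tau$ and using (\ref{eq:first}) gives $(r-q)\kappa'' = (r-q)\kappa\kappa'$. Then, differentiating (\ref{eq:second}) in $b$ gives
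\[
q''' = q''\kappa - 2q'\kappa' - (r-q)\kappa\kappa' = (\kappa^2 - 2\kappa') \, q'.
\]
Assume to the contrary that $q$ is not constant. Since $b \in \R$ and $\tau - b \in I$ vary independently, $\kappa^2 - 2\kappa'$ equals a constant $\eta$ on $I$, and $q''' = \eta q'$ on $\R$. The function $w = |k|^{-1/2}$ satisfies $w'' = \eta w/4$ on $I$, so it is bounded on bounded subsets of $I$. Since $w$ would tend to infinity at a finite end of $I$, we have $I = \R$. Since $w > 0$ on $\R$, we have $\eta \geq 0$. So, $q$ is a polynomial of degree at most two or a linear combination of $1$ and $e^{\pm \sqrt{\eta}\, b}$. Being positive and nonconstant, it grows at least quadratically at one end of $\R$. Then, $h = \int 1/q$ is bounded at that end, which is a contradiction.

After rescaling $s$ and $\chi$, we can thus assume that $h(b) = b$ and $q=1$. If $r \equiv 1$, then (\ref{eq:both}) makes $\mu(b)/\nu(\tau)$ a function of $\tau - b$. Then, $(\log \mu)'(b) = (\log \nu)'(\tau)$ for all $b$ and $\tau$, so $\log \mu$ is affine, which is impossible. Therefore, (\ref{eq:second}) implies that $\kappa$ is constant on $I$. Then, $I = \R$ and $k(t) = k_0 e^{\kappa t}$. By (\ref{eq:mixed}), $l(t) = l_0 e^{-\kappa t}$. Applying $-\partial_b^2 \log$ to (\ref{eq:both}) gives
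\begin{equation}\label{eq:mu}
-(\log \mu)''(b) = \mu_0 e^{-\kappa b}, \qquad \mu_0 = l_0 e^{\kappa s(\tau)} - k_0 e^{\kappa \tau},
\end{equation}
where $\mu_0$ cannot depend on $\tau$. The constants $k_0$, $l_0$ and $\mu_0$ are positive, because $\psi$, $\chi$ and $\mu$ are not log-convex. Note that $\kappa$ and $\mu_0$ are determined by $\mu$, so they do not depend on $J$. Note also that, since $h(b)=b$, all of the above holds with $A$ and $C$ exchanged, in the same coordinate $b$ and with the same $\kappa$ and $\mu_0$.

Third, assume that $\kappa = 0$. Then, $\mu$ and $\psi$ are proportional to Gaussian densities, and $s' = k_0/l_0$ by (\ref{eq:mixed}). So, $s$ is unbounded at both ends of $J$. Since $s$ is continuous on the whole range of $A$, this range is $J$. Then, $(\tau(A),B)$ is Gaussian. The same holds for a reparametrization of $C$. Since $A \ci C | B$, $p$ is nonparanormal.

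Finally, assume that $\kappa \neq 0$. We show that $A$ does not drive $B$. Let $\lambda_A(a) = l_0 e^{\kappa s(a)}$, which is not constant. By (\ref{eq:mu}), $\lambda_A > \mu_0$ wherever $\alpha \neq 0$. On the interior of $\{\alpha = 0\}$, $p(a|b)$ does not vary with $b$, so $p(b|a) = \mu(b)$ and $\lambda_A = \mu_0$. By continuity, $\lambda_A \geq \mu_0$ everywhere. Likewise, $\lambda_C \geq \mu_0$. Since $p(b|a,c) \propto p(b|a) p(b|c) / \mu(b)$, there is a constant $\delta$ such that
\[
p(b|a,c) \propto \exp \big( \delta b - \kappa^{-2} \lambda(a,c) e^{-\kappa b} \big), \qquad \lambda = \lambda_A + \lambda_C - \mu_0 \geq \mu_0.
\]
So, given $C=c$, the variable $B - \kappa^{-1} \log \lambda(A,c)$ is independent of $A$, and (D2) applies.
\end{proof}

The case $\kappa \neq 0$ does occur. In it, $e^{-\kappa B}$ is a gamma variable that acts as a common scale for $A$ and $C$, and we return to it in Section \ref{sec:sharp}. The next theorem is needed because an edge may lie on no induced path with three nodes.

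\begin{theorem}\label{the:paw}
Let $p$ be simplified and transitive, and let its concentration graph consist of a triangle on $\{A,B,C\}$ and an edge $Q - B$. If $Q - B$ is Gaussian, then so is $A - C$.
\end{theorem}

\begin{proof}
By (D1) and Theorem \ref{the:path}, $p(Q,B,C|a)$ and $p(Q,B,A|c)$ are nonparanormal for all $a$ and $c$. They all share the conditional density $p(q|b)$. Reparametrize $Q$ and $B$ so that both range over $\R$ and $Q$ given $b$ is $\mathcal{N}(b,1)$. A further reparametrization by $\theta_Q$ and $\theta_B$ turns $m_{QB} = 1$ into $\theta_Q'(q)/\theta_B'(b)$, which is constant only if both maps are affine. Therefore, in any nonparanormal distribution with this $p(q|b)$, the normal score of $B$ is affine in $B$. In particular, $B$ is Gaussian given $a$. Its variance does not vary with $a$, because it is determined by the invariant copula of $\{Q,B\}$ given $A$.

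First, we show that $(N_A,B)$ is Gaussian. If $Q \nci A$, then Theorem \ref{the:path} applies to the marginal $p(Q,B,A)$. Its edge $Q - B$ carries the copula of $\{Q,B\}$ given $A$, which is Gaussian. So, the marginal is nonparanormal and the claim follows. If $Q \ci A$, then $E[B|A] = E[Q|A]$ is constant, so $B$ is Gaussian and independent of $A$. In either case, $B$ is an affine function of $N_A$ and $N_{B|A}$.

Second, consider $W = (N_A, N_{B|A}, N_{C|A})$. It maps the range of $(A,B,C)$ diffeomorphically onto $\R^3$. It is a regular Gaussian vector, because the copula of $\{B,C\}$ given $A$ is invariant and Gaussian. Let $\rho$ be the correlation of this copula. Then $\rho \neq 0$, as otherwise $C \ci \{Q,B\} | A$ and $B - C$ would not be an edge. Let
\[
S = N_{B|A,C} = (N_{B|A} - \rho N_{C|A}) / \sqrt{1 - \rho^2}.
\]
Then, $B$ and $S$ are affine functions of $W$ with linearly independent linear parts. So, there is an affine function $T$ of $W$ that is standard normal and independent of $(B,S)$, and $(B,S,T)$ is an invertible affine image of $W$. Exchanging $A$ and $C$, we obtain likewise an invertible affine image $(B,S,T')$ of $W' = (N_C, N_{B|C}, N_{A|C})$, with the same $B$ and $S$.

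Finally, both triples are global coordinates, so $T' = f(B,S,T)$ where $f$ is smooth and is a diffeomorphism of $\R$ in its last argument. For almost every value of $(B,S)$, this diffeomorphism preserves the standard normal distribution, so it is $t \mapsto t$ or $t \mapsto -t$. By continuity, $T' = T$ everywhere or $T' = -T$ everywhere. Then, $W'$ is an affine function of $W$ and, thus, $(N_A,B,N_C)$ is Gaussian. So, the copula of $\{A,C\}$ given $B$ is Gaussian. This is the copula of the edge $A - C$, because $Q \ci \{A,C\} | B$.
\end{proof}

\begin{theorem}\label{the:edges}
Let $p$ be simplified and transitive. If $U$ is connected and has no universal node, then all its edges are Gaussian.
\end{theorem}

\begin{proof}
By (D1) and Theorem \ref{the:path}, if one edge of an induced path with three nodes is Gaussian, then so is the other. Assume to the contrary that some edge of $U$ is not Gaussian. Among the ends of such edges, let $A$ have the largest degree, and let $A - C$ be a non-Gaussian edge.

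We claim that the edges of every induced path $A - B - Q$ are Gaussian. Otherwise, neither edge is Gaussian and, by the second part of Theorem \ref{the:path}, $A$ does not drive $B$. By the first part, there is then no induced path $D - A - B$. So, every neighbor of $A$ other than $B$ is a neighbor of $B$. Since $B$ has the additional neighbor $Q$, its degree exceeds that of $A$. This contradicts the choice of $A$.

Since $U$ is connected and $A$ is not universal, there is an induced path $A - B - Q$. By the claim, $B \neq C$. Moreover, $C$ is adjacent to $B$, because otherwise $C - A - B$ would be an induced path with exactly one Gaussian edge. Also, $C$ is not adjacent to $Q$, because otherwise the claim would apply to $A - C - Q$. So, $\{A,B,C,Q\}$ induces the graph in Theorem \ref{the:paw}, with $Q - B$ Gaussian. Then, $A - C$ is Gaussian, which is a contradiction.
\end{proof}

It remains to pass from the edges to the joint distribution. The difficulty is that the transformations that make an edge Gaussian could depend on the values of the other nodes.

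\begin{theorem}\label{the:glue}
If the copula of every pair of nodes given the remaining nodes is invariant and Gaussian, then $p$ is nonparanormal.
\end{theorem}

\begin{proof}
Let $e_A = N_{A|V \setminus A}$, and note that $\partial_a e_A > 0$. Take $B \neq A$, let $Z = V \setminus \{A,B\}$, and let $\rho = \rho_{AB} \in (-1,1)$ be the correlation of the copula of $\{A,B\}$ given $Z$. Then,
\[
e_A = \frac{N_{A|Z} - \rho N_{B|Z}}{\sqrt{1-\rho^2}}, \qquad e_B = \frac{N_{B|Z} - \rho N_{A|Z}}{\sqrt{1-\rho^2}}.
\]
Since $N_{A|Z}$ does not depend on $b$ and $N_{B|Z}$ does not depend on $a$,
\[
\partial_b e_A = -\rho \, \partial_b e_B, \qquad \partial_a e_B = -\rho \, \partial_a e_A.
\]
So, $\partial_a \partial_b e_A = \rho^2 \partial_a \partial_b e_A$ and, thus, $\partial_a \partial_b e_A = 0$. This holds for all $B \neq A$, so $\partial_a e_A = y_A'(a)$ for an increasing function $y_A$ of $a$ alone. Therefore,
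\[
e_A = y_A - \sum_{B \neq A} \rho_{AB} \, y_B + \text{constant}.
\]
Since $e_A$ ranges over $\R$ as $a$ varies, so does $y_A$. In the coordinates $y$, the density of $y_A$ given the rest is $\Phi'(e_A)$, so the derivative of the joint log density in $y_A$ is $-e_A$. Then, the joint log density is a quadratic polynomial on $\R^V$, and $y$ is Gaussian.
\end{proof}

The last step is the usual argument for auto-normal models \citep{Besag1974}. Our main result is the corollary below. It combines Theorems \ref{the:few}, \ref{the:edges} and \ref{the:glue}, and the fact that nonadjacent nodes have the independence copula, which is Gaussian.

\begin{corollary}\label{cor:main}
Let $p$ be smooth, and let it be transitive or have an analytic density. Assume that its concentration graph is connected and has no universal node. Then, the following are equivalent.
\begin{itemize}
\item[(i)] $p$ has errors wrt every AMP CG wrt which it is Markovian.
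\item[(ii)] $p$ has errors wrt $G_A$ for all $A \in V$.
\item[(iii)] $p$ is nonparanormal.
\end{itemize}
\end{corollary}

The corollary can be read in terms of vines too. If $p$ satisfies the simplifying assumption for a canonical vine whose first tree is a star centered at $A$, then the copula of $V \setminus A$ given $A$ is assembled from the pair copulas of the other trees, so it is invariant. Therefore, a distribution as in the corollary has a Gaussian copula as soon as it satisfies the simplifying assumption for one canonical vine centered at each variable.

\section{Universal Nodes Are the Only Obstruction}\label{sec:sharp}

In this section, we determine which edges of an arbitrary undirected graph $U$ are forced to be Gaussian. The answer is given by a subgraph $U^\circ$ that we call the \emph{core} of $U$. The following pseudocode computes it. A component with a single node counts as having a universal node.

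\begin{table}[H]
\centering
\begin{tabular}{ll}
1 & Let $U^\circ=U$, and let $\pi(B)$ be undefined for all $B \in V$\\
2 & While some component $K$ of $U^\circ$ has a node $A$ that is universal in $K$\\
3 & \hspace{0.3cm} Set $\pi(B) = A$ for each $B \in K \setminus A$\\
4 & \hspace{0.3cm} Remove $A$ from $U^\circ$\\
\end{tabular}
\end{table}

A connected induced subgraph without a universal node never loses a node in line 4, and each component of the core is such a subgraph. So, the core is the union of these subgraphs, and it does not depend on the choices in line 2. We say that the nodes $\pi(B), \pi(\pi(B)), \ldots$ lie \emph{above} $B$. They are the nodes other than $B$ that were removed from a component containing $B$. Therefore, the edges of $U$ outside the core are exactly those that join a node to a node above it. Figure \ref{fig:example} shows an example.

\begin{figure}[H]
\centering
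\begin{tabular}{c@{\hspace{1.5cm}}c@{\hspace{1.5cm}}c}
\hline
\\
$G$&$U$&$U^\circ$\\
\\
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$}; \node at (1.5,0) (B) {$B$};
\node at (0,-1) (C) {$C$}; \node at (1.5,-1) (D) {$D$};
\node at (0,-2) (E) {$E$}; \node at (1.5,-2) (F) {$F$};
\path[->] (A) edge (B) edge (C) edge (D);
\path[->] (B) edge (D);
\path[-] (C) edge (D) edge (E);
\path[-] (F) edge (D) edge (E);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$}; \node at (1.5,0) (B) {$B$};
\node at (0,-1) (C) {$C$}; \node at (1.5,-1) (D) {$D$};
\node at (0,-2) (E) {$E$}; \node at (1.5,-2) (F) {$F$};
\path[-] (A) edge (B) edge (C) edge (D) edge (F) edge [bend right=40] (E);
\path[-] (B) edge (C) edge (D) edge [bend left=40] (F);
\path[-] (C) edge (D) edge (E);
\path[-] (F) edge (D) edge (E);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (1.5,0) (B) {$B$};
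\node at (0,-1) (C) {$C$}; \node at (1.5,-1) (D) {$D$};
\node at (0,-2) (E) {$E$}; \node at (1.5,-2) (F) {$F$};
\path[-] (B) edge (C) edge (D) edge [bend left=40] (F);
\path[-] (C) edge (D) edge (E);
\path[-] (F) edge (D) edge (E);
\end{tikzpicture}\\
\hline
\end{tabular}
\caption{The AMP CG in \citet[Figure 1]{Penna2013}, the concentration graph of any distribution faithful to it, and the core.}\label{fig:example}
\end{figure}

We now attach a distribution to this decomposition. For each removed node $A$, let $\xi_A$ be a gamma variable with rate one and any shape. For each component $K$ of the core, let $(\xi_A)_{A \in K}$ be a centered regular Gaussian vector, which we call a block. Let all these be independent, and let $\xi_{\pi(A)} = 1$ if $\pi(A)$ is undefined. Define
\[
A = \xi_A / \xi_{\pi(A)} \ \text{ if $A$ is removed}, \qquad A = \xi_A / \sqrt{\xi_{\pi(A)}} \ \text{ if $A$ is in the core.}
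\]
The definition makes sense for any rooted forest of gamma nodes with blocks that hang from a gamma node or from none. We call the result a \emph{gamma forest}. The normal-gamma distribution and the gamma mixture behind the Clayton copula are the classical cases of depth one \citep[see][]{Stoberetal.2013}. The proof below rests on the independence of the sum and the ratio of two independent gamma variables with the same rate \citep[see][]{Lukacs1955}.

\begin{theorem}\label{the:sharp}
For every undirected graph $U$, there is a smooth, simplified and transitive distribution with an analytic density and concentration graph $U$ such that no edge outside $U^\circ$ is Gaussian.
\end{theorem}

\begin{proof}
First, consider any gamma forest and any node $A$. We claim that every other node can be written as $B = c_B(A) + d_B(A) R_B$, where $c_B$ and $d_B > 0$ are smooth, $c_B = 0$ for gamma nodes, and $(R_B)_{B \neq A}$ is a gamma forest that is independent of $A$. There are three cases.

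\begin{itemize}
\item $A$ is a gamma node and $\pi(A)$ is undefined. Then, $\xi_A = A$. The claim holds with the forest obtained by deleting $A$.

\item $A$ is a gamma node and $\pi(A) = D$. Then, $S = \xi_D + \xi_A$ is a gamma variable that is independent of $A$. Substitute $\xi_D = S/(1+A)$ and $\xi_A = SA/(1+A)$. The claim holds with the forest obtained by merging $A$ into $D$ and replacing $\xi_D$ with $S$.

\item $A$ is in a block $K$. For $B \in K \setminus A$, write $\xi_B = \rho_B \xi_A + \xi_B'$, where the Gaussian vector $\xi'$ is independent of $\xi_A$. Then, $B = \rho_B A + \xi_B'/\sqrt{\xi_{\pi(A)}}$. This proves the claim if $\pi(A)$ is undefined. If $\pi(A) = D$, let $v$ be the variance of $\xi_A$ and let $S = \xi_D (1 + A^2/(2v))$. Given any value of $A$, the variable $S$ is gamma with rate one and with the shape of $\xi_D$ increased by $1/2$. So, the claim holds with $S$ in place of $\xi_D$ and $\xi'$ in place of the block.
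\end{itemize}

The univariate marginals of a gamma forest are gamma, beta prime, Gaussian or scaled Student $t$ distributions. Then, the claim shows by induction on $|V|$ that gamma forests are smooth. It also gives condition (iii) of Theorem \ref{the:few}, so they are simplified.

Second, take the gamma forest attached to $U$. Choose the precision matrix $\Omega_K$ of each block so that its nonzero off-diagonal entries match the edges in $K$. Let $x_A$ denote the value of $A$. For a removed node $A$, let $y_A$ be the product of $x_A$ and the values of the nodes above $A$. Let $y_K = y_{\pi(A)}$ for $A \in K$, or $y_K=1$ if $\pi(A)$ is undefined. The map from $x$ to $\xi$ is triangular, so the density is proportional to
\[
\prod_{A \text{ removed}} x_A^{\delta_A} \; \exp \Big( - \sum_{A \text{ removed}} y_A - \frac{1}{2} \sum_K y_K \, x_K^T \Omega_K x_K \Big)
\]
for some constants $\delta_A$. It is analytic and, thus, transitive. Two variables occur together in a monomial of the exponent iff one lies above the other or they are adjacent in the core. So, the concentration graph is $U$.

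Finally, let $A$ lie above $B$, and fix the values of all the other nodes. Given $b$, the variable $A$ is gamma with a fixed shape and some rate $\lambda(b)$. This rate is a nonconstant polynomial in $b$, and it is at least the positive constant $y_A/x_A$. Since $\log A + \log \lambda(B)$ is independent of $B$, (D2) implies that $B$ does not drive $A$. By (D1), the edge $A - B$ is not Gaussian.
\end{proof}

Our second main result follows from Theorems \ref{the:few} and \ref{the:sharp}, together with Corollary \ref{cor:main} applied to each component of the core given the other nodes. Its last statement also uses that different components of $U$ are independent.

\begin{corollary}\label{cor:sharp}
Let $U$ be an undirected graph. Consider the smooth transitive distributions with concentration graph $U$ that have errors wrt every AMP CG wrt which they are Markovian. An edge is Gaussian in all of them iff it is in $U^\circ$. All of them are nonparanormal iff no component of $U$ with two or more nodes has a universal node.
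\end{corollary}

We end by showing that transitivity cannot be dropped. Let $U$ be any graph with an edge. For each ordered pair of adjacent nodes, take a nonzero $C^\infty$ function $\phi_{AB} : (0,1) \ra (-1,1)$ with integral zero and with support in a compact interval $I_{AB}$. For each $A$, let the intervals $I_{AB}$ be disjoint. On $(0,1)^V$, let
\[
p = \prod_{A - B \text{ in } U} \big( 1 + \phi_{AB}(a) \phi_{BA}(b) \big).
\]
The factors at $A$ multiply to $1 + \sum_B \phi_{AB}(a) \phi_{BA}(b)$, so integrating out $A$ simply deletes them. Then, $p$ is a smooth copula with concentration graph $U$. It is not Gaussian, because its density equals one on an open set but not everywhere. Given $a$, the density of the other nodes is their marginal density times $1 + \phi_{AB}(a) \phi_{BA}(b)$ for at most one neighbor $B$. The substitution $b \mapsto b + \phi_{AB}(a) \int_0^b \phi_{BA}$ absorbs this factor. It moves points only within $I_{BA}$, where the marginal density does not vary with $b$. So, the copula of $V \setminus A$ given $A$ is invariant and, by Theorem \ref{the:few}, errors always exist.

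\section{Conclusions}\label{sec:conclusions}

We have proven a converse to the fact from which EAMP CGs start. Regular Gaussian distributions have errors wrt all the AMP CGs that represent them. Among the smooth transitive distributions whose concentration graph is connected and has no universal node, only their reparametrizations do, even if the equations may be nonlinear. For an arbitrary concentration graph, normality is forced exactly on the core. These results concern the existence of errors wrt several CGs at once. For one fixed CG, any continuous invertible equations and any suitable errors can be used. So, outside the Gaussian case, the existence of error nodes is a modeling assumption that depends on the CG chosen, and it does not follow from the AMP Markov property.

Two questions remain open. The first is to list all the simplified distributions for a graph with a universal node. Gamma forests supply examples, but we do not claim that they are the only ones. The second is whether our smoothness assumption can be weakened to the existence of a positive continuous density.

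\end{document}
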